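\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The gaps in a change point credible set are informative:\\ sharp rates for pooling many sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian change point methods report credible sets that are usually not intervals. We prove that these sets carry more information than any interval, by a polynomial factor. Suppose that the same change in variance is analyzed separately in $N$ sequences, each with localization error of order $h$, and that the outputs are then combined. The full posterior distributions give an error of order $h/N$. Point estimates and intervals, however they are computed, cannot improve on $h/\sqrt N$ by more than a logarithmic factor. The optimal error from highest posterior credible sets is exactly of order $h/N^{2/3}$. It is attained by choosing the time that belongs to the most sets. The exponent comes from the roughness of the level sets of the likelihood. The three kinds of output also have three different minimax rates when the change time varies smoothly over space.
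\end{abstract}

\section{Introduction}

A change point analysis can end with a point estimate, an interval, a set of times, or a posterior distribution. Most frequentist methods that quantify uncertainty return intervals \cite{FMS,Fry,JW}. The Bayesian method PRISCA of Cappello and Madrid Padilla \cite{CMP} and its relatives \cite{Wang,BCMP} rank the times by posterior probability and return the best ones. The resulting sets have gaps, as do the likelihood sets of \cite{Wor,Sie}. This is one of the features by which \cite{CMP} distinguish their method from its competitors.

It has been unclear what the gaps are worth. For one sequence, good sets and good intervals have sizes of the same order, and that order cannot be improved \cite{HR}. One might conclude that the gaps are noise, and that little is lost by filling them in.

The application that motivated \cite{CMP} suggests another way to compare outputs. In the experiment of \cite{Gao}, the temperature of a liver is recorded at $36795$ sites, and a drop in variance marks the loss of viability. Each site is analyzed separately, while the scientific question concerns the organ or a region of it. An output is then valuable to the extent that it can be combined with the outputs from other sites. In regular parametric models the choice of output hardly matters, since estimates and standard errors can be combined as efficiently as the raw data \cite{LZ}. We show that for change points it determines the rate of convergence.

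\subsection{Contributions and related work}

Let $\delta$ be the logarithm of the variance ratio, so that one sequence localizes the change to within about $h=\delta^{-2}$ time steps. Our results are summarized below. The first two rows are sharp up to constants, and the third up to powers of $\log h$. The errors apply as long as they exceed a constant number of time steps.

\begin{center}
\begin{tabular}{l|ccc}
Output of each site & Error for a & Sites needed for & Error for a Lipschitz\\
& common time & exact recovery & map on a surface\\
\hline
Posterior distribution & $hN^{-1}$ & $|\delta|^{-2}$ & $hN^{-1/3}$\\
Credible set & $hN^{-2/3}$ & $|\delta|^{-3}$ & $hN^{-2/7}$\\
Best point or interval & $hN^{-1/2}$ & $|\delta|^{-4}$ & $hN^{-1/4}$
\end{tabular}
\end{center}

The first row is a benchmark. Its exponents are familiar from common breaks in panel data \cite{Bai} and from boundary estimation \cite{KT}. Our contributions are the other two rows. (a) We show that counting credible sets attains the second row. (b) We prove that no other use of the sets does better. (c) We prove a lower bound for all point and interval methods at once. (d) We extend these results to change times that vary over space. To our knowledge, no separation in rate between credible sets and intervals was known.

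Several of our tools have precedents. Votes are used to merge confidence sets in \cite{GR}, where the aim is to preserve coverage. Averages of estimators in nonstandard problems are studied in \cite{BDS}. We analyze the vote by the peeling argument of cube root asymptotics \cite{KP}. Its fluctuations have the fourth-root scaling known for the median of independent Brownian motions \cite{Swa}. The bound for intervals adapts an idea of \cite{BHO}, who control the information in a short message through the tails of the score. The main new steps are a two-sided bound on the probability that a credible set contains a given time, and a multiscale resampling argument that bounds the information in the whole set.

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:pool} presents the pooling rule and the information bounds. Section~\ref{sec:ext} contains extensions, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material.

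\section{Model for a change in variance at many sites}\label{sec:model}

At one site we observe independent variables
\begin{equation}\label{eq:model}
Y_t\sim N(0,1)\ \text{ for } t<t_0,\qquad Y_t\sim N(0,e^{\delta})\ \text{ for } t\ge t_0,
\end{equation}
where $\delta\ne0$. Given $Y_1,\dots,Y_T$, the single change point model of \cite{CMP}, with a uniform prior on $t_0$ and a $\mathrm{Gamma}(a_0,a_0)$ prior on the new precision, has posterior
\begin{equation}\label{eq:post}
\alpha^T_t\propto \exp\Big(-\frac12\sum_{j<t}Y_j^2\Big)\frac{\Gamma(a_t)}{b_t^{a_t}},\qquad
a_t=a_0+\frac{T-t+1}{2},\quad b_t=a_0+\frac12\sum_{j=t}^TY_j^2 .
\end{equation}
Fix a level $p\in(0,1)$. The credible set collects times in decreasing order of probability until their mass exceeds $p$. For a probability vector $\alpha$, we write it as
\begin{equation}\label{eq:cs}
\mathcal{CS}(\alpha,p)=\Big\{t:\ \sum_{s:\,\alpha_s>\alpha_t}\alpha_s\le p\Big\}.
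\end{equation}
When there are no ties, no set of smaller cardinality has mass greater than $p$.

The theory in \cite{CMP} lets $T\to\infty$ with the change away from the ends of the sample. In that regime the outputs have a limit. Extend \eqref{eq:model} to $t\in\Z$, and define
\begin{equation}\label{eq:W}
W_0=0,\qquad W_{t+1}-W_t=\frac\delta2-\kappa Y_t^2,\qquad
\alpha_t=\frac{e^{W_t}}{\sum_{s\in\Z}e^{W_s}},\qquad S=\mathcal{CS}(\alpha,p),
\end{equation}
where $\kappa=(1-e^{-\delta})/2$. Random walk limits of this kind are classical \cite{Sie}. The following version also covers data from which a trend has been removed.

\begin{proposition}\label{prop:limit}
Fix $\delta$, $a_0$ and $p$, and let $T\to\infty$ with $t_0/T$ bounded away from $0$ and $1$. Compute \eqref{eq:post} from $Y_t+e_t$, where the errors $e_t$ may depend on the data and $\max_{t\le T}|e_t|\to0$ in probability. Then $\sum_t|\alpha_t^T-\alpha_t|\to0$ in probability. With probability tending to one, $\alpha^T$ and $\alpha$ have the same mode and the same credible set.
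\end{proposition}

We state our results in the model on $\Z$, where they are nonasymptotic in $\delta$ and $N$. By Proposition~\ref{prop:limit}, their probability bounds hold for the outputs of \eqref{eq:post} up to terms that vanish as $T\to\infty$.

\subsection{Theory}

\begin{assumption}\label{ass}
The $N$ sites are independent and follow \eqref{eq:model}. The integer $h=\lfloor\delta^{-2}\rfloor$ is at least a constant $h_0$ that depends only on $p$.
\end{assumption}

When $h$ is bounded, one site already localizes the change to within a bounded number of steps. Throughout, $c$ and $C$ are positive constants that depend only on $p$ unless stated otherwise. The notation $\asymp$ means equality up to such constants.

A \emph{report} is a possibly randomized function of the data at one site. We compare three kinds.
\begin{itemize}
\item \emph{Posterior.} Each site reports $\alpha$.
\item \emph{Credible set.} Each site reports $S$.
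\item \emph{Interval.} Each site reports an interval with integer end points, possibly a single point. The rule is arbitrary, may use $\delta$, and may differ between sites. We require only that each end point is at expected distance at most $h^2$ from $t_0$, for every $t_0$.
\end{itemize}
The last requirement is weak, since the natural error is of order $h$. It prevents a site from encoding its data in the digits of a huge number.

Suppose that all sites share the same $t_0$. Let $N_{\rm post}(w)$, $N_{\rm set}(w)$ and $N_{\rm int}(w)$ be the smallest $N$ for which there are reports of the given kind, and an estimator $\hat t$ based on them, such that
\begin{equation}\label{eq:goal}
\sup_{t_0}\ \Pp\big(|\hat t-t_0|\ge w\big)\le 1/4 .
\end{equation}
The estimator may use $\delta$. For an integer-valued estimator, $w=1$ means exact recovery.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every integer $1\le w\le h$,
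\[
N_{\rm post}(w)\asymp\frac hw,\qquad
N_{\rm set}(w)\asymp\Big(\frac hw\Big)^{3/2},\qquad
\frac{c}{\log^2h}\Big(\frac hw\Big)^{2}\le N_{\rm int}(w)\le C\Big(\frac hw\Big)^{2}.
\]
\end{theorem}

The smallest interval that contains $S$ is an admissible interval report, by Lemma~\ref{lem:tail} below. Filling in the gaps therefore raises the number of sites needed for exact recovery from $|\delta|^{-3}$ to nearly $|\delta|^{-4}$. No better choice of interval avoids this loss. The upper bound on $N_{\rm int}$ uses only the posterior modes. For pooling, an interval is thus worth no more than a point estimate, up to logarithms.

\section{Pooling single change point analyses}\label{sec:pool}

\subsection{How to pool credible sets}

Let $S_1,\dots,S_N$ be the credible sets. Each site votes for every time in its set:
\[
V(t)=\sum_{i=1}^N\one\{t\in S_i\},\qquad \hat t_{\rm vote}\in\operatorname*{arg\,max}_t V(t).
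\]
Ties are broken arbitrarily. The rule has no tuning parameter, does not use $\delta$, and takes one pass through the sets. We allow the change times to differ slightly between sites.

\begin{theorem}\label{thm:vote}
Let Assumption~\ref{ass} hold, with site $i$ changing at time $t_i$. Suppose that the $t_i$ are i.i.d.\ and that $|t_i-t_0|\le b$ for an integer $b\ge0$. There is a constant $C_0\ge2$ such that, for every integer $w$ with $\max(1,C_0b)\le w\le h$,
\[
\Pp\big(|\hat t_{\rm vote}-t_0|\ge w\big)\le\frac CN\Big(\frac hw\Big)^{3/2}.
\]
\end{theorem}

The exponent can be understood as follows. Put $\varepsilon=w/h$. The set $S$ consists of the times at which $W$ is above a threshold, and $W$ moves by about $\varepsilon^{1/2}$ in $w$ steps. A fraction $\varepsilon^{1/2}$ of the sets therefore contain exactly one of $t_0$ and $t_0+w$. Among these sets, the true time is favored by a margin of order $\varepsilon^{1/2}$. The margin is visible once $N\varepsilon^{1/2}\cdot\varepsilon$ is large. By comparison, an interval whose end points are spread over $h$ steps separates the two times with probability of order $\varepsilon$ only.

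\subsection{Optimality: the information in a report}

Write $H^2_R(s,t)$ for the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between the laws of a report $R$ when $t_0=s$ and when $t_0=t$. A report with countably many values has \emph{length at most $B$}, where $B\ge1$, if there is a function $\ell$ such that
\[
\sum_z e^{-\ell(z)}\le1\qquad\text{and}\qquad \E\,\ell(R)^2\le B^2\ \text{ when }t_0=0.
\]

\begin{theorem}\label{thm:info}
Let Assumption~\ref{ass} hold, and let $0\le v\le w\le h$ be integers with $w\ge1$.
\begin{enumerate}
\item[(a)] Every report satisfies $H_R^2(t,t+v)\le Cw/h$ for all $t$.
\item[(b)] The credible set satisfies $H_S^2(t,t+v)\le C(w/h)^{3/2}$ for all $t$.
\item[(c)] If $R$ has length at most $B$ and $k=\lfloor h/w\rfloor$, then
\[
\frac1k\sum_{j=0}^{k-1}H_R^2(jw,jw+v)\le CB\Big(1+\frac{\log h}{\sqrt w}\Big)\Big(\frac wh\Big)^2 .
\]
\end{enumerate}
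\end{theorem}

Part (b) concerns the entire random set. It shows that the pattern of the gaps contains nothing, beyond a constant factor, that the vote misses.

Part (c) applies to unions of $m$ intervals. Encode each end point $z$ with $\ell(z)=2\log(3+|z|)$. If $\E|z|\le h^2$, the concavity of $x\mapsto\log^2(3+x)$ gives
\begin{equation}\label{eq:B}
B\le Cm\log h .
\end{equation}
Hence a report needs at least $c\sqrt h/\log^2h$ pieces to match the credible set in exact recovery. For a sample of size $T$, one can drop the condition on the end points and take $B=2m\log T$.

\section{Extensions}\label{sec:ext}

\textbf{\textit{Smoothly varying change time.}} Different parts of an organ need not lose viability together. Let the sites $x_1,\dots,x_N$ be observed, independent and uniform on $[0,1]^d$. Suppose that site $i$ changes at time $\lfloor f(x_i)\rfloor$, where
\[
|f(x)-f(x')|\le h\|x-x'\|_\infty^{\beta},\qquad 0<\beta\le1 .
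\]
The target is $t_0=\lfloor f(x_0)\rfloor$ at a fixed $x_0\in[0,1]^d$. A report may depend on the position of its site. Define the three sample sizes by \eqref{eq:goal}, with the supremum taken over $f$.

\begin{corollary}\label{cor:space}
Under Assumption~\ref{ass}, for integers $2C_0\le w\le h$, and with constants depending also on $d$ and $\beta$,
\begin{gather*}
N_{\rm post}(w)\asymp\Big(\frac hw\Big)^{1+d/\beta},\qquad
N_{\rm set}(w)\asymp\Big(\frac hw\Big)^{3/2+d/\beta},\\
\frac{c}{\log^2h}\Big(\frac hw\Big)^{2+d/\beta}\le N_{\rm int}(w)\le C\Big(\frac hw\Big)^{2+d/\beta}.
\end{gather*}
\end{corollary}

Points and intervals give the regression rate $hN^{-\beta/(2\beta+d)}$, and posteriors give the boundary estimation rate $hN^{-\beta/(\beta+d)}$. Credible sets give the intermediate rate $hN^{-2\beta/(3\beta+2d)}$, through a vote among neighboring sites.

\textbf{\textit{Unequal jumps.}} The proof of Theorem~\ref{thm:vote} uses only bounds on the law of one set, and these bounds are preserved under mixing. The theorem therefore remains true if the pairs $(t_i,\delta_i)$ are i.i.d.\ and the jumps satisfy $|\delta|\le|\delta_i|\le2|\delta|$. The variance may rise at some sites and fall at others.

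\section{Discussion}\label{sec:disc}

The results give a frequentist reason to keep the outputs proposed in \cite{CMP} in their original form. When analyses are to be combined, the posterior vectors should be kept if possible. If only sets are kept, their gaps should not be filled in. Each of these two reductions costs a factor of about $\sqrt{h/w}$ in the number of sites.

Three questions remain open. First, our bounds for intervals differ by a logarithmic factor. Second, we conjecture that the rescaled vote converges to the maximizer of a fractional Brownian motion of index $1/4$ minus a multiple of $|t|$, when $N$ and $hN^{-2/3}$ both diverge. We have proved only the rate. Third, we have treated independent Gaussian sites with one change each. Dependent sites, other noise laws, and the variational approximation used for several changes are not covered.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

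\section{Auxiliary derivations for the model in Section 2}

Unless stated otherwise, $t_0=0$. We write $\Pp_t$ for the law with change time $t$, so that $\Pp=\Pp_0$ and $d\Pp_t/d\Pp_0=e^{W_t}$. The process $(W_t)_{t\ge0}$ is a random walk with steps distributed as
\[
X=\frac{\delta}{2}-\frac{\gamma}{2}Z^2,\qquad \gamma=e^\delta-1,\quad Z\sim N(0,1).
\]
The process $(W_{-t})_{t\ge0}$ is an independent walk of the same form with $-\delta$ in place of $\delta$. Both have negative drift. Statements proved for positive times and both signs of $\delta$ therefore hold for negative times. Almost surely the $W_t$ are distinct and $S$ is finite. For an integer interval $I\ni0$, put $\omega(I)=\max_{t\in I}|W_t|$. We write $\alpha\{\cdot\}$ for the posterior mass of a set of times.

We record four facts that hold for $h\ge h_0$. Since $\E e^{\theta X}=e^{\theta\delta/2}(1+\theta\gamma)^{-1/2}$,
\begin{equation}\label{F1}
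\E e^{X}=1,\quad \E e^{X/2}\le e^{-c/h},\quad |\E X|\le C/h,\quad
\E e^{\theta(X-\E X)}\le e^{C\theta^2/h}\ \text{ if }|\theta\delta|\le\tfrac14 .
\end{equation}
By Doob's inequality, for fixed $K,q$ and $1\le r\le Kh$,
\begin{equation}\label{F2}
\|\omega([-r,r])\|_q\le C_{K,q}\sqrt{r/h},\qquad \E e^{q\,\omega([-r,r])}\le C_{K,q}.
\end{equation}
Since $e^{W_t/2}$ is a supermartingale along each arm,
\begin{equation}\label{F3}
\Pp\Big(\sup_{|t|\ge r}e^{W_t/2}\ge y\Big)\le\frac{2e^{-cr/h}}{y},\qquad \E\sum_te^{W_t/2}\le Ch .
\end{equation}
Finally, $W_t$ is an affine function of a $\chi^2_t$ variable. Stirling's formula gives
\begin{equation}\label{F4}
\sup_z\Pp\big(W_t\in[z,z+|\delta|]\big)\le\frac{C}{\sqrt{1+t}}\qquad(t\ge0),
\end{equation}
and shows that for $h/2\le t\le h$ the density of $W_t$ is at least $c_K$ on $[-K,K]$. Only finitely many values of $K$ and $q$ are used in these statements. They depend on $p$ alone, and $h_0$ is chosen after them.

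Using $|e^x-1-x|\le x^2e^{|x|}$, \eqref{F1} and \eqref{F2}, we also obtain, for $0\le v\le h$,
\begin{equation}\label{eq:lin}
e^{W_v}-1=\xi+\rho,\qquad \xi=W_v-\E W_v,\qquad \|\rho\|_2\le Cv/h .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Here $t_0$ is general and constants may depend on $\delta$. Put $\hat Y_t=Y_t+e_t$, so that $\hat Y_t^2=Y_t^2+o_P(1)(1+Y_t^2)$ uniformly in $t$. Let $n=T-t+1$, and let $v_t$ be the average of $\hat Y_t^2,\dots,\hat Y_T^2$. Maximizing over the precision shows that the marginal likelihood $m_t$, without the factor $(2\pi)^{-T/2}$, satisfies
\[
\log m_t\le-\frac12\sum_{j<t}\hat Y_j^2-\frac n2(1+\log v_t).
\]
At $t=t_0$ this is an equality up to $o_P(T)$, by Stirling's formula.

Replacing each $\hat Y_j^2$ by $\E Y_j^2$ changes the right side by $o_P(T)$, uniformly in $t$. For $n\ge\eta'T$ this follows from the law of large numbers. For $n<\eta'T$ with $\eta'$ small, the maximum of $|\log v_t|$ is bounded in probability, so the last term is $O_P(\eta'T)$. After the replacement, the right side equals its value at $t_0$ minus the sum of the Kullback--Leibler divergences between the true and fitted laws. This sum is at least $c_\eta T$ when $|t-t_0|\ge\eta T$. Hence these times have vanishing posterior mass for every $\eta>0$.

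For $|t-t_0|\le\eta T$, formula \eqref{eq:post} gives, uniformly,
\begin{align*}
\log\frac{m_{t+1}}{m_t}&=\frac12\log v_{t+1}-\frac12\Big(1-\frac1{v_{t+1}}\Big)\hat Y_t^2+o_P(1)\\
&=W_{t+1}-W_t+\{O(\eta)+o_P(1)\}(1+Y_t^2).
\end{align*}
Since $\eta$ is arbitrary, $m_t/m_{t_0}-e^{W_t-W_{t_0}}\to0$ in probability for fixed $t-t_0$. For small $\eta$, the strong law gives $\log(m_t/m_{t_0})\le O_P(1)-c|t-t_0|$ on the whole range. Convergence in $\ell_1$ follows.

For a finite nonempty $A$, the mass $\alpha(A)$ is strictly monotone in any step of $W$ to the right of $A$. Thus $\alpha(A)\ne p$ almost surely. The mode and $S$ are then unchanged by sufficiently small $\ell_1$ perturbations of $\alpha$, which proves the last claim.
\end{proof}

\section{Auxiliary lemmas}

The first lemma is the usual matching of posterior and sampling probabilities in a location problem. Let $Y^{(t)}=(Y_{t+s})_{s\in\Z}$.

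\begin{lemma}\label{lem:match}
For every measurable $\Phi\ge0$, $\ \E\,\Phi(Y)=\E\sum_t\alpha_t\Phi(Y^{(t)})$.
\end{lemma}

\begin{proof}
We have $d\Pp_t/d\Pp_0=\alpha_t/\alpha_0$, and $Y^{(t)}$ has law $\Pp_0$ under $\Pp_t$. Therefore
\[
\E_0[\alpha_t\Phi(Y^{(t)})]=\E_t[\alpha_0\Phi(Y^{(t)})]=\E_0[\alpha_{-t}\Phi(Y)].
\]
Sum over $t$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $x>0$, $\ \Pp\big(S\not\subset(-xh,xh)\big)\le Ce^{-cx}$.
\end{lemma}

\begin{proof}
If $t\in S$, the times $s$ with $W_s\le W_t$ have mass at least $1-p$. Hence
\[
(1-p)\,h\,e^{-\omega([0,h])}\le\sum_{s:\,W_s\le W_t}e^{W_s}\le e^{W_t/2}\sum_se^{W_s/2}.
\]
By \eqref{F3}, outside an event of probability $2e^{-cx/2}$, we have $e^{W_t/2}\le e^{-cx/2}$ for all $|t|\ge xh$. If such a $t$ lies in $S$, then one of $e^{\omega([0,h])}$ and $h^{-1}\sum_se^{W_s/2}$ is at least $\sqrt{1-p}\,e^{cx/4}$. Both have bounded means, so Markov's inequality finishes the proof.
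\end{proof}

The threshold that defines $S$ depends on the whole path. We therefore need an occupation bound that is uniform over levels. Its proof is a discrete version of the standard argument for Brownian local time through Tanaka's formula.

\begin{lemma}\label{lem:occ}
For $x\ge|\delta|$, $\ \big\|\sup_a\#\{0\le t<h:|W_t-a|\le x\}\big\|_2\le Cxh$.
\end{lemma}

\begin{proof}
For $a$ in the grid $(|\delta|/2)\Z$, let $n(a)$ count the times $0\le t<h$ with $|W_t-a|\le|\delta|/4$. By covering, it suffices to show that $\|\sup_a n(a)\|_2\le C/|\delta|$.

The function $\psi(z)=\E[(z+X)_+-z_+-X\one\{z>0\}]$ is nonnegative. It is at least $c|\delta|$ for $|z|\le|\delta|/4$, since each of the events $\{\pm X>3|\delta|/8\}$ has probability at least $c$. Doob's decomposition gives
\[
(W_h-a)_+-(-a)_+=\sum_{t<h}\psi(W_t-a)+\E X\sum_{t<h}\one\{W_t>a\}+M(a),
\]
where $M(a)$ is the sum of the martingale differences of $(W_t-a)_+$. Thus
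\begin{equation}\label{eq:tanaka}
c|\delta|\,n(a)\le|W_h|+C+|M(a)|.
\end{equation}

Take grid points $a<a'$. The function $(z-a)_+-(z-a')_+$ is $1$-Lipschitz, and it is constant on each side of $[a,a']$. Since $X/|\delta|$ has exponential tails, the $t$th term of $M(a)-M(a')$ has conditional $k$th moment at most $C|\delta|^k\phi_t$ for $k=2,4$, where
\[
\phi_t=\exp\{-c\operatorname{dist}(W_t,[a,a'])/|\delta|\}.
\]
By \eqref{F4}, $\E\sum_{t<h}\phi_t\le Ch(a'-a)$ for every starting point of the walk. The Markov property then gives $\E(\sum_{t<h}\phi_t)^2\le Ch^2(a'-a)^2$.

The martingale Rosenthal inequality \cite{Bur} bounds the fourth moment of a martingale by a constant times the second moment of its predictable variance plus the sum of the fourth moments of its terms. As $h(a'-a)\ge1$, it yields
\[
\|M(a)-M(a')\|_4\le C\sqrt{a'-a},\qquad \|M(a)\|_4\le C .
\]
Dyadic chaining now gives, for each integer $m$,
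\[
\Big\|\max_{a\in[m,m+1]}|M(a)|\Big\|_4\le C+C\sum_{l\ge0}2^{l/4}2^{-l/2}\le C .
\]
On $[m,m+1]$ we have $n(a)=0$ unless $\omega([0,h])\ge|m|-2$. By \eqref{eq:tanaka}, the Cauchy--Schwarz inequality and \eqref{F2},
\[
\delta^2\,\E\sup_an(a)^2\le C\sum_m\Pp\big(\omega([0,h])\ge|m|-2\big)^{1/2}\le C.\qedhere
\]
\end{proof}

Any path $W'$ with $\sum_te^{W'_t}<\infty$ defines a probability vector $\alpha'\propto e^{W'}$, and a set $S(W')$ through \eqref{eq:cs}. If $\|W'-W\|_\infty\le x$, then
\begin{equation}\label{eq:pert}
|\alpha'(A)-\alpha(A)|\le e^{2x}-1\qquad\text{for every }A\subset\Z .
\end{equation}
Define
\[
D(W)=\inf\big\{\|W'-W\|_\infty:\ \one\{0\in S(W')\}\ne\one\{0\in S(W)\}\big\}.
\]
This function is $1$-Lipschitz in the supremum norm. We say that $S$ \emph{splits} $I$ if $I$ meets both $S$ and its complement. If $S$ splits an interval $I\ni0$, then exchanging $W_0$ with a suitable $W_t$, $t\in I$, changes the membership of $0$. In that case $D(W)\le\omega(I)$.

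\begin{lemma}\label{lem:stab}
Let $I\ni0$ be an interval with $r\ge1$ steps, and let $Y_I$ be the $r$ observations that determine these steps. For all $x\ge0$,
\[
\Pp\big(D(W)\le x\mid Y_I\big)\le C\big(x+\omega(I)+\sqrt{r/h}\big).
\]
In particular, $\Pp(S\text{ splits }I)\le C\sqrt{r/h}$.
\end{lemma}

\begin{proof}
We first prove an unconditional bound. Let $|\delta|\le x\le1$ and
\[
Q=\sup_a\alpha\{t:|W_t-a|\le2x\}.
\]
For $j\ge0$, let $o_j$ be the maximum of $|W_t-W_{jh}|$ over the block $jh\le t<(j+1)h$. On this block,
\[
h\alpha_t\le\min\big(e^{2o_j},\,e^{W_{jh}+o_j+o_0}\big)\le e^{2o_j}\,e^{o_0}\,e^{W_{jh}/8}.
\]
Apply H\"older's inequality to these three factors and the count in Lemma~\ref{lem:occ}, with exponents $8,8,4,2$. By \eqref{F1} and \eqref{F2}, the block contributes at most $Cxe^{-cj}$ to $\E Q$. Summing over both arms gives $\E Q\le Cx$.

Put $U_t=\alpha\{s:W_s>W_t\}$, so that $t\in S$ exactly when $U_t\le p$. By \eqref{eq:pert}, a perturbation of size at most $x$ changes $U_0$ by at most $7x+Q$. Hence $D(W)<x$ implies $|U_0-p|\le7x+Q$. The intervals $[U_t,U_t+\alpha_t)$ are disjoint, and $\max_t\alpha_t\le Q$. Since $Q$ is invariant under shifts of $Y$, Lemma~\ref{lem:match} gives
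\[
\Pp(D(W)<x)\le\E\,\alpha\{t:|U_t-p|\le7x+Q\}\le14x+3\E Q\le Cx .
\]
It follows that $\Pp(D(W)\le x)\le C(x+|\delta|)$ for all $x\ge0$.

The lemma is trivial for $r>h$, so assume $r\le h$. Replace $Y_I$ by an independent copy, and call the new path $\tilde W$. It has the law of $W$, is independent of $Y_I$, and satisfies $\|\tilde W-W\|_\infty\le\omega(I)+\tilde\omega(I)$. For a large constant $K$, the event $\{\tilde\omega(I)\le K\sqrt{r/h}\}$ has probability at least $1/2$. It is independent of $Y$. Therefore
\[
\tfrac12\,\Pp(D(W)\le x\mid Y_I)\le\Pp\big(D(\tilde W)\le x+\omega(I)+K\sqrt{r/h}\ \big|\ Y_I\big).
\]
The unconditional bound proves the first claim. For the second, take $x=\omega(I)$ and use \eqref{F2}.
\end{proof}

The last lemma shows that the inclusion probability has a corner at the true time.

\begin{lemma}\label{lem:kink}
Let $g(u)=\Pp(u\in S)$. Then $g(0)\ge p$. For fixed $J\ge1$, all sufficiently large $h$ and all $|u|\le Jh$,
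\[
c_J\,|u|/h\le g(0)-g(u)\le C_J\,|u|/h .
\]
\end{lemma}

\begin{proof}
Constants may depend on $J$, and we may assume $u\ge1$. By Lemma~\ref{lem:match}, $g(u)=\E\sum_t\alpha_t\one_S(t+u)$. In particular, $g(0)=\E\,\alpha(S)\ge p$. Put $\zeta=\min_{t\in S}W_t$ and $\alpha_*=\min_{t\in S}\alpha_t$. The set $S$ and its translate have the same cardinality, so
\begin{align}
g(0)-g(u)&=\E\sum_t(\alpha_t-\alpha_*)\{\one_S(t)-\one_S(t+u)\}\nonumber\\
&=\E\sum_t|\alpha_t-\alpha_*|\,\one\{\one_S(t)\ne\one_S(t+u)\}\nonumber\\
&=\E\big[|1-e^{\zeta}|\,\one\{\one_S(0)\ne\one_S(u)\}\big].\label{eq:kink}
\end{align}
The last step is Lemma~\ref{lem:match} again.

\emph{Upper bound.} Write $\omega=\omega([0,u])$. On the event in \eqref{eq:kink}, $\zeta$ lies between $0$ and $W_u$, and $D(W)\le\omega$. By Lemma~\ref{lem:stab} and \eqref{F2}, the expectation is at most $C\,\E[\omega e^\omega(\omega+\sqrt{u/h})]\le Cu/h$.

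\emph{Lower bound.} Put $y=\frac18\sqrt{u/h}$. It suffices to show that
\begin{equation}\label{eq:target}
\Pp\big(W_u>2y,\ \ \alpha\{W>2y\}<p<\alpha\{W>y\}\big)\ge cy .
\end{equation}
Indeed, on this event $u\in S$, $0\notin S$ and $\zeta>y$, so \eqref{eq:kink} is at least $cy^2$. We will fix all but one degree of freedom of the path, and use the remaining one to place the threshold.

Let $u_1=u+h$, $u_2=u+2h$ and $s=W_{u_2}$. For $u_1\le t\le u_2$, define
\[
\phi(t)=\sum_{u_1\le j<t}Y_j^2\Big/\sum_{u_1\le j<u_2}Y_j^2,\qquad G_t=\frac\delta2\{t-u_1-h\phi(t)\}.
\]
Then $W_t=W_{u_1}+G_t+(s-W_{u_1})\phi(t)$. The proportions $\phi$ are independent of the sum of squares in their denominator. Let $\mathcal H$ be generated by $\phi$ and the observations outside $[u_1,u_2)$. Given $\mathcal H$, the path is a $1$-Lipschitz function of $s$ in the supremum norm, and it does not depend on $s$ up to time $u_1$.

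For large integers $K$ and $\Lambda$, consider four independent events in $\mathcal H$:
\begin{enumerate}
\item[(i)] $\sum_{t\le0}e^{W_t}\le Kh$.
\item[(ii)] $2y<W_u<3y$, at least $cyh$ times $t\in[u,u_1)$ have $W_t\in[4y/3,5y/3]$, and $\omega([0,u_1])\le K$.
\item[(iii)] $\max_t|G_t|\le K$.
\item[(iv)] $|W_t-W_{u_2}|\le1$ for $u_2<t\le u_2+\Lambda h$, and $\sum_{t>u_2+\Lambda h}e^{W_t-W_{u_2}}\le eKh$.
\end{enumerate}
Each has probability bounded below. For (i), use \eqref{F3} and $\sum e^{W_t}\le\sup e^{W_t/2}\sum e^{W_t/2}$. For (iii), use \eqref{F2} and $|G_t|\le2\max_{u_1\le j\le u_2}|W_j-W_{u_1}|$. For (iv), combine Donsker's theorem, the Markov property and the bound used for (i). Here the lower bound depends on $\Lambda$, but $K$ does not.

For (ii), the first condition places $(\chi_u^2-u)/\sqrt u$ in an interval of length at least $1/5$ with bounded end points. For $u$ above a constant, the central limit theorem applies. For the remaining $u$, the interval tends to $\pm(1/2,3/4)$ as $\delta\to0$, and the density is positive there. Given such a $W_u$, the count in (ii) has mean at least $cyh$, by the density bound after \eqref{F4}. Its second moment is at most $C(yh)^2$, by Lemma~\ref{lem:occ} and $y\ge|\delta|/8$. The Paley--Zygmund inequality bounds the probability of the first two conditions from below. Taking $K$ large preserves half of that probability.

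Work on the intersection of the four events, and let $|s|\le A:=\sqrt J+2$. The $\Lambda h$ times in the first part of (iv) have total weight $\sum e^{W_t}\ge\Lambda he^{-A-1}$. All other times together have weight at most $C_1h$, where $C_1$ does not depend on $\Lambda$. Choose $\Lambda$ so that the former times have posterior mass greater than $\max(p,1-p)$. Then
\[
\alpha\{W>0\}<p\ \text{ when }s=-A,\qquad \alpha\{W>2y\}>p\ \text{ when }s=A .
\]
The total weight is at most $Ch$. So (ii) gives $\alpha\{4y/3\le W\le5y/3\}\ge2c_1y$ for all $|s|\le A$, with a constant $c_1>0$.

Let $\chi$ be continuous and nondecreasing, equal to $0$ on $(-\infty,7y/6]$, to $1/2$ on $[4y/3,5y/3]$, and to $1$ on $[11y/6,\infty)$. The sum $\sum_t\alpha_t\chi(W_t)$ is continuous in $s$, so it equals $p$ at some $s_0\in[-A,A]$. At $s_0$,
\[
\alpha\{W>7y/6\}\ge p+c_1y,\qquad \alpha\{W\ge11y/6\}\le p-c_1y .
\]
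By \eqref{eq:pert}, the event in \eqref{eq:target} holds whenever $|s-s_0|\le c_2y$, for a small constant $c_2$. Given $\mathcal H$, the variable $s-W_{u_1}$ has the law of $W_h$, and $|W_{u_1}|\le K$. The conditional density of $s$ is thus bounded below on this range. This proves \eqref{eq:target}.
\end{proof}

\section{Proof of Theorem 2}

We use the following bracketing inequality \cite[Theorem 2.14.2]{VW}. Let $S_i$ be i.i.d., and let $\mathcal F$ be a finite class of functions with envelope $F$ and $\|F\|_2\le\sigma$. If $N_{[\,]}(x)$ is the number of brackets of $L_2$ size $x$ needed to cover $\mathcal F$, then
\begin{equation}\label{eq:brack}
\E\max_{f\in\mathcal F}\Big|\sum_{i\le N}\{f(S_i)-\E f(S_i)\}\Big|\le C\sqrt N\int_0^\sigma\sqrt{1+\log N_{[\,]}(x)}\,dx .
\end{equation}

\emph{Distant times.} Take $t_0=0$. Since $b\le h$, Lemma~\ref{lem:tail} provides a constant $J$ with $\Pp(S_i\not\subset(-Jh,Jh))\le p/4$. Apply Lemma~\ref{lem:kink} with $J+1$. Choose $C_0$ so large that $\Pp(0\in S_i)\ge p-Cb/h\ge3p/4$, and that for $w\le|u|\le Jh$,
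\begin{equation}\label{eq:drift}
\Pp(0\in S_i)-\Pp(u\in S_i)=\E[g(-t_i)-g(u-t_i)]\ge\frac{c(|u|-b)-Cb}{h}\ge\frac{c'|u|}{h}.
\end{equation}
By Hoeffding's inequality, with probability at least $1-2e^{-cN}$, more than $pN/2$ sets contain $0$ and fewer than $pN/2$ sets leave $(-Jh,Jh)$. On this event $|\hat t_{\rm vote}|<Jh$.

\emph{Fluctuations.} For an integer $r\in[w,2Jh]$, consider the functions $\one_S(u)-\one_S(0)$ with $|u|\le r$. An envelope is $F=\one\{S\text{ splits }[-r,r]\}$. Since $t_i\in[-r,r]$, Lemma~\ref{lem:stab} gives $\E F^2\le C\sqrt{r/h}$.

Let $I\subset[-r,r]$ be an interval with $l\le r$ steps, and pick $u\in I$. Put $q=2+\log_+(h/r)$, so that $q|\delta|\le1/4$. For $|t|\le b$, \eqref{F1} bounds the $L_q(\Pp_u)$ norm of $d\Pp_t/d\Pp_u$ by $e^{Cqr/h}\le C$. H\"older's inequality and Lemma~\ref{lem:stab}, applied under $\Pp_u$, give
\[
\Pp_t(S\text{ splits }I)\le C\,(l/h)^{(1-1/q)/2}\le C\sqrt{r/h}\ (l/r)^{1/4}.
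\]
Here we used $q\ge2$ and $(h/r)^{1/q}\le e$.

The functions with index in $I$ lie between $\min_I\one_S-\one_S(0)$ and $\max_I\one_S-\one_S(0)$. The squared size of this bracket is $\Pp(S_i\text{ splits }I)$, which is zero when $I$ is a single point. With $\sigma=C(r/h)^{1/4}$, we obtain $N_{[\,]}(\eta\sigma)\le C\eta^{-8}$ for $0<\eta\le1$. Define
\[
Z_r=\max_{|u|\le r}\big|V(u)-V(0)-\E[V(u)-V(0)]\big| .
\]
By \eqref{eq:brack}, $\E Z_r\le C\sqrt N\sigma$. The Efron--Stein inequality gives $\operatorname{Var}Z_r\le2N\,\E F^2$. Hence $\E Z_r^2\le CN\sqrt{r/h}$.

\emph{Peeling.} Let $r=2w,4w,\dots$ run over the values below $2Jh$. If $r/2\le|\hat t_{\rm vote}|<\min(r,Jh)$, then \eqref{eq:drift} forces $Z_r\ge cNr/h$. By Markov's inequality, this has probability at most $C(h/r)^{3/2}/N$. Sum over $r$, and note that $e^{-cN}\le C(h/w)^{3/2}/N$. \qed

\section{Proof of Theorem 3}

We may assume $v\ge1$. For part (a), the squared Hellinger distance between the laws of the full data is $2(1-\E e^{W_v/2})$. This is at most $Cv/h$ by Jensen's inequality and \eqref{F1}. Passing to a report cannot increase it.

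\subsection{Credible sets}

By translation, take $t=0$. Put $\varepsilon=v/h$. The likelihood ratio of $S$ is $\E[e^{W_v}\mid S]$, so \eqref{eq:lin} gives
\[
H_S(0,v)\le\big\|\E[e^{W_v}-1\mid S]\big\|_2\le\big\|\E[\xi\mid S]\big\|_2+C\varepsilon .
\]
We must show that $\|\E[\xi\mid S]\|_2\le C\varepsilon^{3/4}$. To do so we resample the path on growing intervals, keeping fixed its total increment and its posterior mass on the interval. Unless the path is close to the threshold there, this leaves $S$ unchanged.

Let $r_m=2^mv$ and $I_m=[-r_m,r_m]$ for $m=1,\dots,\bar m$, where $\bar m$ is the first index with $r_m>h$. Thus $r_m\le2h$. Let $\mathcal G_m$ be generated by the observations other than $Y_{I_m}$, together with
\begin{equation}\label{eq:stats}
W_{r_m}-W_{-r_m}\qquad\text{and}\qquad\sum_{t\in I_m}e^{W_t-W_{-r_m}} .
\end{equation}
These $\sigma$-fields decrease with $m$. Put $M_0=\xi$ and $M_m=\E[\xi\mid\mathcal G_m]$. By independence, $M_m$ is a function of $Y_{I_m}$.

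\emph{Step 1: the size of $M_m$.} We claim that
\begin{equation}\label{eq:Mm}
\|M_m\|_4\le C\sqrt\varepsilon\,2^{-m/2}.
\end{equation}
Write $r=r_m$. If $m=0$ or $r<100$, the claim follows from $\|\xi\|_4\le C\sqrt\varepsilon$. Otherwise consider the disjoint blocks
\[
A_-=[-r,-r/2),\qquad A_0=[0,v),\qquad A_+=[r/2,r).
\]
For $k\in\{-,0,+\}$, put
\[
\Sigma_k=\sum_{j\in A_k}Y_j^2,\qquad \phi_k(t)=\Sigma_k^{-1}\sum_{j\in A_k,\ j<t}Y_j^2 .
\]
Then $\phi_-\ge\phi_0\ge\phi_+$, and all three equal one at $t=r$. Condition on the $\phi_k$ and on the observations outside the blocks. The $\Sigma_k$ remain independent Gamma variables. Writing $\bar W_t=W_t-W_{-r}$ and $\partial_k=\partial/\partial\Sigma_k$, we have $\partial_k\bar W_t=-\kappa\phi_k(t)$. Define
\[
\theta=\frac{\sum_{t\in I_m}e^{\bar W_t}\{\phi_0(t)-\phi_+(t)\}}{\sum_{t\in I_m}e^{\bar W_t}\{\phi_-(t)-\phi_+(t)\}}\in(0,1].
\]
Both sums have nonnegative coefficients, so $|\partial_\pm\theta|\le2|\kappa|\le Cr^{-1/2}$. By the choice of $\theta$, the vector field
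\[
\Sigma_0\{\partial_0-\theta\,\partial_--(1-\theta)\,\partial_+\}
\]
annihilates both statistics in \eqref{eq:stats}.

Apply this field to a smooth compactly supported function of the two statistics, and integrate by parts against the Gamma densities. There are no boundary terms, because of the factor $\Sigma_0$ and because $\Sigma_\pm$ have shape $r/4>1$. Let $\eta_\pm$ be the derivative of the log density of $\Sigma_\pm$, evaluated at $\Sigma_\pm$. We find that
\[
\frac v2-\frac{\Sigma_0}{2e^\delta}-\Sigma_0\{\theta\eta_-+(1-\theta)\eta_++\partial_-\theta-\partial_+\theta\}
\]
has conditional mean zero given the statistics \eqref{eq:stats}. It depends only on $Y_{I_m}$, so the same holds given $\mathcal G_m$. Its first two terms equal $\xi/\gamma$.

Up to bounded factors, $\eta_\pm$ has the law of $(r/4-1-G)/G$, where $G$ is a standard Gamma variable of shape $r/4\ge25$. Hence $\|\eta_\pm\|_4\le Cr^{-1/2}$. Also $\|\Sigma_0\|_4\le Cv$, and $\Sigma_0$ is independent of $\eta_\pm$. It follows that $\|M_m\|_4\le C|\gamma|v\,r^{-1/2}$, which gives \eqref{eq:Mm}.

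\emph{Step 2: resampling.} Fix $m\ge1$ and write $I=I_m$. Let $Y'_I$ be a conditionally independent copy of $Y_I$ given the statistics \eqref{eq:stats}, and keep the other observations. Then $Y$ and $Y'$ are conditionally i.i.d.\ given $\mathcal G_m$. The pair $(Y_I,Y_I')$ is independent of the other observations. Primes will denote quantities computed from $Y'$. By construction, $\alpha'_t=\alpha_t$ for $t\notin I$, and $\alpha'(I)=\alpha(I)$.

Suppose that $I$ is contained in both $S$ and $S'$, or is disjoint from both. Then $\alpha'(S)=\alpha(S)>p$ and $\alpha(S')=\alpha'(S')>p$. Minimality gives $|S|=|S'|$. Outside $I$, both sets consist of the top times in the same ranking. Hence $S=S'$.

Consequently, if $S\ne S'$, then $S$ splits $I$, or $S'$ splits $I$, or the two sets disagree at $0$. Since $\|W-W'\|_\infty\le\omega(I)+\omega'(I)$, each case gives $D(W)\le\omega(I)+2\omega'(I)$. By Lemma~\ref{lem:stab},
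\[
\Pp(S\ne S'\mid Y_I,Y'_I)\le C\{\omega(I)+\omega'(I)+\sqrt{r_m/h}\}.
\]
The difference $M_{m-1}-M'_{m-1}$ is a function of $(Y_I,Y_I')$. The Cauchy--Schwarz inequality, \eqref{F2} and \eqref{eq:Mm} give
\begin{equation}\label{eq:res}
\E\big[(M_{m-1}-M'_{m-1})^2\,\one\{S\ne S'\}\big]\le C\|M_{m-1}\|_4^2\sqrt{r_m/h}\le C\varepsilon^{3/2}2^{-m/2}.
\end{equation}

\emph{Step 3: summing over scales.} Let $\varphi$ satisfy $\E\varphi(S)^2\le1$. Since $M_m=\E[M_{m-1}\mid\mathcal G_m]$,
\[
\E[(M_{m-1}-M_m)\varphi(S)]=\tfrac12\,\E\big[(M_{m-1}-M'_{m-1})\{\varphi(S)-\varphi(S')\}\big].
\]
By \eqref{eq:res}, this is at most $C\varepsilon^{3/4}2^{-m/4}$. By \eqref{eq:Mm}, $\E[M_{\bar m}\varphi(S)]\le C\varepsilon$. Adding these bounds gives $\E[\xi\varphi(S)]\le C\varepsilon^{3/4}$. Taking the supremum over $\varphi$ proves part (b). \qed

\subsection{Reports of bounded length}

Put $\varepsilon=w/h$ and $L_j=e^{W_{jw}}$. As in \eqref{eq:lin}, write
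\[
e^{W_{jw+v}}=L_j(1+\xi_j+\rho_j),
\]
where $\xi_j$ is the centered increment of $W$ over $[jw,jw+v]$. The pair $(\xi_j,\rho_j)$ is independent of the path up to time $jw$. We have $\E L_j=1$ and $\E\rho_j^2\le C\varepsilon^2$. By \eqref{F1}, the variables $\xi_j/\sqrt\varepsilon$ have uniformly exponential tails. Thus $\xi^*=\max_{j<k}|\xi_j|$ satisfies $\|\xi^*\|_4\le C\sqrt\varepsilon\log h$.

Add the positive integer $m=\lceil\omega([0,h])\rceil$ to the report, and call the result $\bar R$. This can only increase Hellinger distances. With $M=e^m$, we have $1/M\le L_j\le M$. Let $\mathcal I$ be minus the logarithm of the probability of the observed value of $\bar R$. The weights $e^{-\ell(z)-m}$ sum to at most one over $(z,m)$, so $\Pp(\mathcal I>\ell(R)+m+x)\le e^{-x}$. Hence $\|\mathcal I\|_2\le CB$.

Let $a_j=\E[L_j\xi_j\mid\bar R]$, and let $|a|$ be the Euclidean norm of $(a_j)_{j<k}$. Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$, and then the conditional Cauchy--Schwarz inequality for the term with $\rho_j$. This gives
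\begin{equation}\label{eq:sumH}
\sum_{j<k}H^2_{\bar R}(jw,jw+v)\le2\,\E[M|a|^2]+2\sum_{j<k}\E[L_j\rho_j^2]\le2\,\E[M|a|^2]+C\varepsilon .
\end{equation}

Fix an atom $A$ of $\bar R$, and regard the values of $M$, $\mathcal I$ and $a$ on $A$ as constants. The martingale sum $Z=\sum_ja_j\min(L_j,M)\xi_j$ satisfies $\E[Z\mid A]=|a|^2$. By \eqref{F1},
\[
\E e^{\lambda Z}\le\exp(C\lambda^2M^2\varepsilon|a|^2)\qquad\text{if }\ 0\le\lambda M|\delta|\max_j|a_j|\le1/4 .
\]
Jensen's inequality then gives
\[
\lambda|a|^2\le\log\E[e^{\lambda Z}\mid A]\le\mathcal I+C\lambda^2M^2\varepsilon|a|^2 .
\]
Since $|a_j|\le M\,\E[\xi^*\mid A]$, we may take $1/\lambda=C'M^2(\varepsilon+|\delta|\,\E[\xi^*\mid A])$ with $C'$ large. We obtain $|a|^2\le2\mathcal I/\lambda$. Averaging over the atoms and using \eqref{F2},
\[
\E[M|a|^2]\le C\,\|M^3\|_4\,\|\mathcal I\|_2\,\big(\varepsilon+|\delta|\,\|\xi^*\|_4\big)\le CB\varepsilon\Big(1+\frac{\log h}{\sqrt w}\Big).
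\]
Insert this in \eqref{eq:sumH} and divide by $k\ge1/(2\varepsilon)$. This proves part (c). \qed

\section{Proof of Theorem 1}

\emph{Upper bounds.} We work in the setting of Theorem~\ref{thm:vote} with $t_0=0$, so that $b\le w/2$. Theorem~\ref{thm:main} needs only $b=0$. For credible sets, the bound is Theorem~\ref{thm:vote}.

For posteriors, maximize their product, or equivalently the sum $\sum_iW^{i}_t$ of the paths \eqref{eq:W}. After time $b$, this sum is a random walk whose steps are sums of $N$ copies of $X$. A maximizer at or beyond $w$ requires $\sup_{t\ge w}\sum_i(W^i_t-W^i_b)\ge0$. As in \eqref{F3}, this has probability at most $e^{-cN(w-b)/h}$. The left side is the same.

For intervals, let each site report its posterior mode. The mode belongs to $S$, so by Lemma~\ref{lem:tail} its error has second moment at most $Ch^2$. The law of this error depends only on $\delta$. Average the modes and subtract the mean error. Given the $t_i$, the result has bias at most $b$ and variance at most $Ch^2/N$. Chebyshev's inequality bounds the error probability by $C(h/w)^2/N$.

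\emph{Lower bounds.} They are trivial if $2w>h$, since at least one site is needed. Otherwise, an estimator satisfying \eqref{eq:goal} distinguishes $t_0=2jw$ from $t_0=2jw+2w$ with both error probabilities at most $1/4$. The joint laws of the reports are then at total variation distance at least $1/2$. The Hellinger distance dominates total variation, and its square is subadditive over products. Hence
\[
\sum_{i=1}^NH_{R_i}^2(2jw,2jw+2w)\ge1/4\qquad\text{for every }j.
\]
Average over $0\le j<\lfloor h/(2w)\rfloor$. Then apply the relevant part of Theorem~\ref{thm:info} with $2w$ in place of both $v$ and $w$, using \eqref{eq:B} for intervals. \qed

\subsection{Proof of Corollary 1}

Let $a=1$, $3/2$ or $2$ according to the kind of report. For the upper bounds, keep the sites with $h\|x_i-x_0\|_\infty^\beta\le w/(4C_0)$. Their number is binomial with mean at least $cN(w/h)^{d/\beta}$. Given which sites are kept, their change times are i.i.d. They lie within $b=\lceil w/(4C_0)\rceil\le w/C_0$ of $t_0$. The upper bounds just proved give error probability at most $1/8$ once $C(h/w)^a$ sites are kept. That happens with probability at least $7/8$ when $N\ge C'(h/w)^{a+d/\beta}$.

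For the lower bounds, assume $2w\le h$ and compare
\[
f_j(x)=2jw\qquad\text{with}\qquad \tilde f_j(x)=2jw+\big(2w-h\|x-x_0\|_\infty^\beta\big)_+ .
\]
Both functions are admissible, and their targets differ by $2w$. At position $x$, the change times differ by an integer $v(x)\in[0,2w]$ that does not depend on $j$. It vanishes outside a set of volume $C(w/h)^{d/\beta}$. As before, \eqref{eq:goal} forces
\[
\sum_{i=1}^N\int H^2_{R_i(x)}\big(2jw,\,2jw+v(x)\big)\,dx\ge1/4\qquad\text{for every }j,
\]
where $R_i(x)$ is the report of site $i$ when it is placed at $x$. Average over $0\le j<\lfloor h/(2w)\rfloor$, and apply Theorem~\ref{thm:info} under the integral. \qed

\begin{thebibliography}{99}\small
\bibitem{Bai} J. Bai. Common breaks in means and variances for panel data. \emph{J. Econometrics}, 2010.
\bibitem{BDS} M. Banerjee, C. Durot and B. Sen. Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.}, 2019.
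\bibitem{BHO} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{BCMP} D. Berlind, L. Cappello and O. H. Madrid Padilla. A Bayesian framework for change-point detection with uncertainty quantification. arXiv:2507.01558, 2025.
\bibitem{Bur} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1973.
\bibitem{CMP} L. Cappello and O. H. Madrid Padilla. Bayesian variance change point detection with credible sets. arXiv:2211.14097, 2022.
\bibitem{FMS} K. Frick, A. Munk and H. Sieling. Multiscale change point inference. \emph{J. R. Stat. Soc. B}, 2014.
\bibitem{Fry} P. Fryzlewicz. Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.}, 2024.
\bibitem{Gao} Z. Gao, Z. Shang, P. Du and J. L. Robertson. Variance change point detection under a smoothly-changing mean trend with application to liver procurement. \emph{J. Amer. Statist. Assoc.}, 2019.
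\bibitem{GR} M. Gasparin and A. Ramdas. Merging uncertainty sets via majority vote. Preprint, 2024.
\bibitem{HR} R. Hore and A. Ramdas. Changepoint localization via nested exchangeability tests: from point estimates to confidence intervals. arXiv:2611.07399, 2026.
\bibitem{JW} J. Jang and G. Walther. Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866, 2024.
\bibitem{KP} J. Kim and D. Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 1990.
\bibitem{KT} A. P. Korostelev and A. B. Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Springer, 1993.
\bibitem{LZ} D. Y. Lin and D. Zeng. On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. \emph{Biometrika}, 2010.
\bibitem{Sie} D. Siegmund. Confidence sets in change-point problems. \emph{Int. Stat. Rev.}, 1988.
\bibitem{Swa} J. Swanson. Weak convergence of the scaled median of independent Brownian motions. \emph{Probab. Theory Related Fields}, 2007.
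\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Wang} G. Wang, A. Sarkar, P. Carbonetto and M. Stephens. A simple new approach to variable selection in regression, with application to genetic fine mapping. \emph{J. R. Stat. Soc. B}, 2020.
\bibitem{Wor} K. J. Worsley. Confidence regions and tests for a change-point in a sequence of exponential family random variables. \emph{Biometrika}, 1986.
\end{thebibliography}

\end{document}
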